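# Limits of Hilbert Space Embeddings of Hidden Markov Models: Injective Operators Do Not Guarantee Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral algorithms predict a hidden Markov model (HMM) from the law of three consecutive observations, provided that its transition and observation matrices have full rank. For continuous latent states, the natural substitute for full rank is injectivity. We show that it is not enough. For every $k\ge2$, we construct two HMMs on the circle with positive analytic densities and injective operators. They agree exactly on $k$ consecutive observations, yet their predictions of the next one differ by a constant independent of $k$. No estimator based on such windows is consistent for both.

For continuous, doubly stochastic transitions and additive noise with positive Fourier coefficients, we also locate the boundary. Triples determine an injective model when these coefficients are known up to a bounded factor. If the factor tends to infinity, however slowly, even the entire observed process need not determine the model. This last example satisfies the hypotheses of the identification theorem of Hu and Schennach (2008) and violates its conclusion.

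## 1. Introduction

Short windows of observations can reveal the whole of an HMM. If there are finitely many states, the transition matrix is invertible, and the emission laws are linearly independent, then three consecutive observations determine the model (Allman et al., 2009; Gassiat et al., 2016). Hsu et al. (2009) gave a spectral algorithm that learns such models from triples when the observations are discrete.

Song et al. (2010) carried this algorithm into reproducing kernel Hilbert spaces, placing kernels on both observations and latent states. From $m$ triples they estimate the embedding of the predictive distribution after $t$ observations. They state an error bound of $O_p(tm^{-1/4})$, which they expect can be improved. The hypotheses listed in their theorem are three norm bounds, and none restricts the latent space. Their derivation, however, inverts operators of finite dimension $N$. We show in Section 2.1 that this confines it to HMMs with at most $N$ states.

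To reach continuous latent states with nondegenerate dynamics, one would let $N=\infty$ and ask that the operators be injective. There is good reason to expect this to work, perhaps at a slower rate. Hu and Schennach (2008) state that three conditionally independent measurements identify a model with a continuous latent variable, under injectivity and a normalization. Hu and Shum (2012) apply their method to Markov models.

We prove that the extension fails at every rate, for every algorithm and every fixed window length. Our models are Markov chains on the circle observed in additive noise.

- **Windows do not determine predictions.** Two analytic models with injective operators can share the law of $X_{1:k}$, while one predicts a noisy copy of $X_1$ and the other predicts an almost uniform variable. With Gaussian RBF kernels and a suitable unit of length, both satisfy the norm bounds of Song et al.
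- **The entire process does not determine the model.** An almost deterministic chain and an almost independent chain, both injective, can generate exactly the same observed process.
- **The boundary is sharp.** Both failures disappear if the Fourier coefficients of the noise are known up to a constant factor. With continuous transition densities, both occur as soon as that factor may tend to infinity with the frequency.

Earlier negative results are of two kinds. Short windows are insufficient for some rank-deficient HMMs (Huang et al., 2016), which injectivity excludes. Uniform guarantees also deteriorate near degenerate models (Abraham et al., 2023), and in infinite dimensions small perturbations can create or destroy injectivity (Canay et al., 2013; Andrews, 2017). Such arguments yield observable laws that are close, which leaves pointwise consistency possible. Ours are equal. We know of no earlier example of this for injective HMMs. On the positive side, Gassiat et al. (2020) identify additive-noise HMMs in Euclidean space under a tail condition. They use analyticity of characteristic functions, which has no counterpart on the circle.

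Our construction improves the two models in turn, each time correcting the other with high-frequency oscillations. Corrections of this kind go back to Nash (1954). The outcome resembles a known feature of infinite-dimensional linear systems, whose controllable and observable realizations need not be similar (Baras et al., 1974).

## 2. Preliminaries

We write $H_t$ for hidden states, $X_t$ for observations, and $x_{1:t}$ for $(x_1,\dots,x_t)$. The circle $\mathbb T=\mathbb R/\mathbb Z$ carries its uniform probability measure. A *polynomial* is a real trigonometric polynomial. We use the orthonormal basis
$$e_0=1,\qquad e_j(h)=\sqrt2\cos2\pi jh,\qquad e_{-j}(h)=\sqrt2\sin2\pi jh\qquad(j\ge1).$$
For a function of one or two variables with complex Fourier coefficients $\hat f(j)$, let
$$\|f\|_A=\sum_j|\hat f(j)|,\qquad \|f\|_*=\sum_j|\hat f(j)|\,e^{|j|^2}.$$
Then $\|f\|_\infty\le\|f\|_A\le\|f\|_*$, and $\|\cdot\|_A$ is submultiplicative.

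### 2.1. Embedded HMMs of finite dimension

Let $\varphi$ and $\phi$ map observations and states into reproducing kernel Hilbert spaces $\mathcal F$ and $\mathcal G$. An embedded HMM has linear operators satisfying
$$\mathcal O\phi(h)=\mathbb E[\varphi(X_t)\mid H_t=h],\qquad \mathcal T\phi(h)=\mathbb E[\phi(H_{t+1})\mid H_t=h],$$
$$\mathcal A_x\phi(h)=\mathbb P(x\mid h)\,\mathcal T\phi(h).\tag{1}$$
The target is the predictive embedding $\mu_{X_{t+1}|x_{1:t}}=\mathbb E[\varphi(X_{t+1})\mid x_{1:t}]$.

Song et al. take the top $N$ left singular vectors $\mathcal U$ of the covariance operator $\mathcal C_{2,1}=\mathcal O\mathcal T\mathcal C_{HH}\mathcal O^\top$. Their derivation needs $\mathcal U^\top\mathcal O$ to be invertible and $\mathcal C_{2,1}$ to have rank $N$. Hence $\dim\mathcal G=N$, and $\mathcal O$ and $\mathcal T$ are injective.

**Proposition 1.** *Suppose that $\dim\mathcal G=N<\infty$, that $\mathcal O$ and $\mathcal T$ are injective, and that no emission law has zero embedding. Then the observed process is generated by an HMM with at most $N$ states.*

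*Proof.* Group the states into classes according to the function $x\mapsto\mathbb P(x\mid h)$. Since $\mathcal O$ is injective, $\phi$ takes a single nonzero value $\phi_c$ on each class $c$. By (1), $\mathcal T^{-1}\mathcal A_x\phi_c=\mathbb P(x\mid c)\phi_c$ for every $x$. Joint eigenvectors with distinct eigenvalue functions are linearly independent, so there are at most $N$ classes. The identity $\mathcal T\phi(h)=\sum_c\mathbb P(H_{t+1}\in c\mid h)\phi_c$ then shows that these transition probabilities depend only on the class of $h$. ∎

Reduced-rank models (Siddiqi et al., 2009) avoid this conclusion by giving up injectivity of $\mathcal T$. We keep injectivity and give up finite dimension.

### 2.2. Additive noise on the circle

A *model* is a pair $(p,g)$ of the following kind.

- The transition density $p(h,h')$ is continuous and strictly positive on $\mathbb T^2$, and integrates to one in each variable.
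- The noise density $g$ is strictly positive and even, and its Fourier coefficients $\beta_j$ are positive and summable.

The chain starts from the uniform law, which is stationary, and $X_t=H_t+\varepsilon_t$ with independent $\varepsilon_t\sim g$. The density of $X_{1:\ell}$ is
$$\int\prod_{t<\ell}p(h_t,h_{t+1})\prod_{t\le\ell}g(x_t-h_t)\,dh_{1:\ell}.\tag{2}$$

Write $Pf(h)=\int p(h,h')f(h')\,dh'$, let $P^*$ be its $L^2$ adjoint, and put $Gf=g*f$. We call the model *injective* if $P$ and $P^*$ have dense range in $C(\mathbb T)$. Equivalently, the forward and backward transitions are injective on finite signed measures. The emission is always injective on signed measures, because every $\beta_j$ is nonzero.

**Proposition 2.** *If two injective models have the same law of $X_{1:3}$ and $\sup_j\beta'_j/\beta_j<\infty$, then they are equal.*

*Proof.* Let $S$ be the Fourier multiplier with coefficients $\beta'_j/\beta_j$, so that $G'=GS=SG$. On $L^2$, each of $G$, $S$ and $P'$ is bounded and injective with dense range, and can be cancelled on either side of an identity.

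The laws of $(X_1,X_2)$ and $(X_1,X_3)$ give $GP^tG=G'P'^tG'$ for $t=1,2$. Thus $P=SP'S$ and $P^2=SP'^2S$. It follows that $SP'(S^2-I)P'S=0$, so $S^2=I$. The coefficients of $S$ are positive, hence $S=I$ and $P=P'$. ∎

Fix a reference noise density $g^0$ of the above kind, with coefficients $\beta^0_j$. Wrapped Gaussian, Laplace and Cauchy densities all qualify. We consider two families of injective models.

- For a nondecreasing sequence $\omega_j\ge1$, the class $\mathcal M(\omega)$ consists of those with $\beta^0_j/\omega_{|j|}\le\beta_j\le\beta^0_j$ for all $j$.
- A model is *smooth* if $\beta_j\le\beta_j^0$, $\|p\|_*<\infty$, and every polynomial is a $\|\cdot\|_*$-limit both of functions $Pf$ and of functions $P^*f$, with $f$ polynomial.

When $g^0$ is a wrapped Gaussian, both densities of a smooth model are real analytic.

## 3. Indistinguishable Injective HMMs

We begin with two degenerate models that agree, and remove their degeneracies while preserving the agreement. Each correction creates unwanted high frequencies. We hide them by setting the corresponding noise coefficients to zero, and fill those zeros in the next round. The zeros thus pass from one model to the other and escape to infinity.

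### 3.1. Drafts and their observable operators

A *factorization* of size $r$ is a list of polynomials $(u_a,v_a)_{a=0}^r$ in which $u_0=v_0=1$ and all the others have mean zero. Zero polynomials are allowed. Its *kernel*
$$p(h,h')=\sum_a u_a(h)v_a(h')$$
integrates to one in each variable.

A *mask* is an even sequence $\gamma_j\in[0,1]$, equal to one at $j=0$ and at all but finitely many $j$. We write $\Gamma$ for the corresponding Fourier multiplier, and call the zero set of $\gamma$ its *notch*.

A *draft* is a factorization together with a mask. It stands for the pair $(p,\Gamma g^0)$. Following the observable operator formalism of Jaeger (2000), we associate with it the matrix of polynomials
$$B_{ab}=\Gamma(v_au_b).$$
This matrix is *admissible*, meaning that $B_{00}=1$ and that $B_{a0}$ and $B_{0b}$ have mean zero for $a,b\ge1$. For any admissible matrix define
$$W_\ell^B(x_{1:\ell})=[B(x_1)\cdots B(x_\ell)]_{00}.\tag{3}$$
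Expanding each factor $p$ shows that (2), evaluated at $(p,\Gamma g^0)$, is $W^B_\ell$ convolved with $g^0$ in each variable.

Two drafts are *$k$-matched* if $W_k^B=W_k^{B'}$, and *$\infty$-matched* if $B=B'$. *Padding* means appending zero factors, or zero rows and columns. It changes neither the kernel nor (3).

A factorization or matrix has *complexity at most $K$* if its size is at most $K$, and each of its polynomials has at most $K$ nonzero Fourier coefficients and $A$-norm at most $K$. For a draft we also require that each nonzero $\gamma_j$ be at least $1/K$. Complexity places no bound on the frequencies themselves. This is what will allow $\omega$ to grow arbitrarily slowly.

In Lemmas 3–5, $C$ and $c$ denote positive constants that depend only on $k$ and $K$. Distances between matrices are entrywise, in the $A$-norm.

### 3.2. Prescribing a window

**Lemma 3.** *Let $2\le k<\infty$. Let $B$ and $B^\circ$ be admissible, of complexity at most $K$, with $\|W_k^B-W_k^{B^\circ}\|_\infty\le\eta\le K$. Then there is an admissible $\tilde B$ of complexity at most $C$, within $C\eta^{1/k}$ of a padding of $B$, such that $W_k^{\tilde B}=W_k^{B^\circ}$. It uses only frequencies that occur in $B$ or $B^\circ$.*

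*Proof.* Let $I$ be the set of $i$ for which $e_i$ occurs in $B$ or $B^\circ$, so $|I|\le C$. Write $B=\sum_{i\in I}B^{(i)}e_i$. For a word $w=i_1\cdots i_\ell$ over $I$, put
$$B\langle w\rangle=[B^{(i_1)}\cdots B^{(i_\ell)}]_{00}.$$
These are the coefficients of $W^B_\ell$ in the product basis.

By admissibility, leading and trailing zeros of a word do not affect its value, the empty word has value one, and a single nonzero letter has value zero. So $W^B_k$ is determined by the *reduced* words, those of length $2,\dots,k$ whose first and last letters are nonzero. For these words, orthonormality gives $|B\langle w\rangle-B^\circ\langle w\rangle|\le\eta$.

View $B$ as a weighted directed graph. For each reduced word $w=i_1\cdots i_\ell$, attach a cycle of length $\ell$ through vertex $0$, using $\ell-1$ new vertices. Give its $t$-th edge the entry $|\theta_w|^{1/\ell}e_{i_t}$, and multiply the first entry by the sign of $\theta_w$. The resulting matrix $\tilde B$ is admissible because $i_1,i_\ell\ne0$.

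A closed walk from $0$ that enters a new cycle must traverse all of it. Therefore
$$\tilde B\langle w\rangle=B\langle w\rangle+\theta_w+Q_w,$$
where $Q_w$ is an algebraic polynomial in the variables $\theta_{w'}$ with $|w'|<|w|$. It has no constant term, and its degree and coefficients are bounded by $C$. We solve $\tilde B\langle w\rangle=B^\circ\langle w\rangle$ by induction on $|w|$ and obtain $|\theta_w|\le C\eta$. ∎

### 3.3. Factoring an operator

The matrix $(v_au_b)_{ab}$ has rank one at every point, whereas an admissible matrix need not. The discrepancy can be moved to arbitrarily high frequencies.

**Lemma 4.** *Let $(u,v)$ be a factorization and $F$ an admissible matrix of the same size, both of complexity at most $K$. Suppose that $\|F_{ab}-v_au_b\|_A\le\eta$ for all $a,b$, where $0<\eta\le K$. Let $D\ge1$ bound the degrees in $F$, and let $L\ge6D$ be an integer. Then there is a factorization $(\tilde u,\tilde v)$, of complexity at most $C$ and degree at most $CL$, such that*
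$$\|\tilde u_a-u_a\|_A+\|\tilde v_a-v_a\|_A\le C\sqrt\eta$$
*and each $\tilde v_a\tilde u_b-F_{ab}$ contains only frequencies $|j|\ge L/2$.*

*Proof.* For $a,b\ge1$, let $R_{ab}=F_{ab}-F_{a0}F_{0b}$. It has degree at most $2D$. Since $F_{a0}$ and $F_{0b}$ are within $\eta$ of $v_a$ and $u_b$, we have $\|R_{ab}\|_A\le(2K+1)\eta$. Set
$$\tilde u_b=F_{0b}+\sqrt\eta\,e_{bL},\qquad 
\tilde v_a=F_{a0}+\frac1{\sqrt\eta}\sum_{b'=1}^rR_{ab'}\,e_{b'L}.\tag{4}$$
The bounds on distance, complexity and degree follow at once. So do the zero means, and the frequency claim when $a=0$ or $b=0$.

The product $e_{b'L}e_{bL}$ equals $\mathbb I[b=b']$ plus terms whose frequencies are nonzero multiples of $L$. Hence $\tilde v_a\tilde u_b$ equals $F_{a0}F_{0b}+R_{ab}=F_{ab}$ plus terms whose frequencies lie within $3D$ of a nonzero multiple of $L$. These have absolute value at least $L/2$. ∎

### 3.4. Passing the notch

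We call one draft the *leader* and the other the *follower*. Primes mark the follower.

**Lemma 5.** *Let $2\le k\le\infty$. Take two $k$-matched drafts of complexity at most $K$, where the follower's notch is empty, and an integer $i\ne0$. There are integers $M$ and $L_0$ such that, for every $\delta\in(0,1)$ and every integer $L\ge L_0$, the drafts can be replaced by $k$-matched drafts of complexity at most $C/\delta$ with these properties.*

1. *The leader's zero mask entries become $\delta$, and its other mask entries are unchanged. Its new transition operator satisfies $Pe_M=P^*e_M=\delta^2e_i$.*
2. *The follower's mask changes only by acquiring a nonempty notch in $\{|j|\ge L/2\}$. Both old masks equal one on that range.*
3. *Each kernel changes by at most $C\delta^c$ in the $A$-norm. The degree of the change is bounded independently of $\delta$.*

*Proof.* Choose $M$ larger than $|i|$ and than the degrees of the leader's factors. Append the pairs $(\delta e_i,\delta e_M)$ and $(\delta e_M,\delta e_i)$ to its factorization, and fill its notch with $\delta$. This gives property 1, and changes its kernel by at most $4\delta^2$. Its new matrix $B^\delta$ has complexity at most $C$ and degree at most $2M$, and lies within $C\delta$ of the padded old matrix.

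If $k=\infty$, let $\tilde B=B^\delta$. If $k<\infty$, then $\|W_k^{B^\delta}-W_k^{B'}\|_\infty\le C\delta$, and we obtain $\tilde B$ by applying Lemma 3 to $B'$ and $B^\delta$. In either case $\tilde B$ matches $B^\delta$ and lies within $C\delta^c$ of a padding of $B'$. We may take its size to be at least one. Its degree is at most some $D\ge1$ independent of $\delta$.

The follower's mask is at least $1/K$ everywhere. So $F=\Gamma'^{-1}\tilde B$ is admissible, has complexity at most $C$, and lies within $C\delta^c$ of the padded matrix $(v'_au'_b)$. Choose $L_0\ge6D$ so that both old masks equal one for $|j|\ge L_0/2$, and apply Lemma 4.

Give the follower the resulting factorization, and set its mask to zero at all frequencies that occur in the differences $\tilde v_a\tilde u_b-F_{ab}$. By (4), these include $L$. None of them occurs in $F$, so the follower's new matrix is exactly $\Gamma'F=\tilde B$. The remaining claims follow from the bounds in Lemma 4, after decreasing $c$. ∎

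### 3.5. The alternating construction

Fix a sequence $i_1,i_2,\dots$ of nonzero integers in which each nonzero integer occurs infinitely often at odd positions and infinitely often at even positions.

> **Algorithm 1: Alternating construction**
>
> **In:** two $k$-matched drafts, the follower having an empty notch.
>
> For $s=1,2,\dots$:
> 1. Apply Lemma 5 with $i=i_s$, $\delta=\delta_s$ and $L=L_s$.
> 2. Exchange the roles of leader and follower.
>
> **Out:** the limits of the two kernels and of the two noise densities.

**Proposition 6.** *Fix $2\le k\le\infty$, $K\ge1$, $\tau\in(0,1)$ and an unbounded nondecreasing $\omega$. There is $J$, with $\sum_{|j|\ge J}\beta^0_j<\tau$, for which the following holds.*

*Take two $k$-matched drafts of complexity at most $K$ whose kernels are at least $2\tau$. Suppose that the follower's mask is identically one, and that the leader's mask takes values in $\{0,1\}$ and equals one for $|j|<J$.*

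*Then there are two models in $\mathcal M(\omega)$ with different noise densities and the same law of $X_{1:k}$, meaning the entire process if $k=\infty$. Their transition densities are uniformly within $\tau$ of the respective kernels, and their noise densities are uniformly within $\tau$ of $g^0$. The same conclusion holds with smooth models in place of models in $\mathcal M(\omega)$.*

*Proof.* **Parameters.** Put $K_1=K$ and $\tau_1=\tau/2$. Given $K_s$ and $\tau_s$, take the constants $C,c$ of Lemma 5 for complexity $K_s$. Choose $\delta_s\in(0,1)$ with $C\delta_s^c\le\tau_s$, and set
$$K_{s+1}=C/\delta_s,\qquad \tau_{s+1}=\delta_s^2\tau_s/2.$$
These sequences are fixed before any frequency is chosen, and do not depend on the particular drafts. Now choose $J$ such that
$$\omega_J\ge1/\delta_1,\qquad\sum_{|j|\ge J}\beta^0_j<\min\{\tau,\min g^0\}.$$
Run Algorithm 1, taking $L_s\ge2J$ large enough for Lemma 5 and large enough that $\omega_j\ge1/\delta_{s+1}$ for $j\ge L_s/2$.

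**Limits.** Round $s$ changes each kernel by at most $\tau_s$, and $\sum_s\tau_s\le\tau$. The kernels therefore converge uniformly to positive continuous densities with uniform marginals.

A notch opened in round $s$ is filled with $\delta_{s+1}$ in the next round. By property 2, neither mask changes there again. The initial notch is filled with $\delta_1$. Each limiting mask thus satisfies $1/\omega_{|j|}\le\gamma_j\le1$, and equals one for $|j|<J$.

By dominated convergence of their Fourier series, the noise densities converge uniformly. The limits are positive and within $\tau$ of $g^0$, by the choice of $J$. They differ, because on the notch opened in round 1 one mask ends at $\delta_2<1$ and the other at one.

The expressions (2) agree after every round, for $\ell=k$ if $k$ is finite and for all $\ell$ otherwise. By uniform convergence they agree in the limit.

**Injectivity.** Let $P$ be the limiting transition operator of the draft that leads in round $s$. All later changes to its kernel total at most $2\tau_{s+1}=\delta_s^2\tau_s$. By property 1,
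$$\|\delta_s^{-2}Pe_{M_s}-e_{i_s}\|_\infty\le\tau_s,\qquad
\|\delta_s^{-2}P^*e_{M_s}-e_{i_s}\|_\infty\le\tau_s.\tag{5}$$
Each draft leads infinitely often with each $i\ne0$, and $\tau_s\to0$. Also $P1=P^*1=1$. The closures of both ranges therefore contain every polynomial.

**Smooth models.** Here we choose $L_s\ge2J$ before $\delta_s$. This is allowed because $L_0$ in Lemma 5 does not depend on $\delta$. The changes in round $s$ then lie in a fixed finite-dimensional space, so a small enough $\delta_s$ makes them at most $\tau_s$ in $\|\cdot\|_*$. The limiting kernels have finite $\|\cdot\|_*$, and (5) holds in that norm. The rest of the argument is unchanged, except that the bound $\gamma_j\ge1/\omega_{|j|}$ is replaced by $\gamma_j>0$. ∎

### 3.6. The boundary of identification

**Theorem 7.** *Fix a reference noise $g^0$ and a nondecreasing sequence $\omega_j\ge1$.*

*(a) If $\omega$ is bounded, the law of $X_{1:3}$ determines the model within $\mathcal M(\omega)$.*

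*(b) If $\omega$ is unbounded, then for every finite $k\ge2$ and $\epsilon>0$ there are two models in $\mathcal M(\omega)$ with the same law of $X_{1:k}$ whose predictive densities satisfy, for all $x_{1:k+1}$,*
$$\big|\mathbb P(x_{k+1}\mid x_{1:k})-(g^0*g^0)(x_{k+1}-x_1)\big|\le\epsilon,\qquad
\big|\mathbb P'(x_{k+1}\mid x_{1:k})-1\big|\le\epsilon.$$

*(c) If $\omega$ is unbounded, then for every $\epsilon>0$ there are two models in $\mathcal M(\omega)$ with the same law of the entire observed process such that $g\ne g'$, $\|p'-1\|_\infty\le\epsilon$, and*
$$\mathbb P\big(\operatorname{dist}(H_{t+1},qH_t)>\epsilon\big)\le\epsilon\quad\text{for some integer }q.$$

*Pairs as in (b) and (c) also exist among smooth models.*

*Proof.* Part (a) follows from Proposition 2. For the other parts we supply starting drafts for Proposition 6. Let $\psi$ be the Fejér density of degree $n\ge2$, mixed with the uniform density at weight $1/n$. Then $\psi\ge1/n$, it concentrates at zero as $n\to\infty$, and
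$$\psi(y'-y)=\sum_{|a|\le n}\hat\psi(a)\,e_a(y)e_a(y').\tag{6}$$

**Part (b).** Consider the stationary chain on $\mathbb T^k$ with transition density
$$\bar p(z,z')=\prod_{t=1}^k\psi(z'_t-z_{t+1}),\qquad z_{k+1}:=z_1.$$
It consists of $k$ independent random walks that take turns occupying the first coordinate. By (6), $\bar p=\sum_a\bar u_a(z)\bar v_a(z')$, where $\bar u_0=\bar v_0=1$ and the other factors have mean zero and degree at most $n$ in each coordinate.

For an integer $q>4n$, define $u_a$ and $v_a$ by substituting $z=(h,qh,\dots,q^{k-1}h)$. A frequency vector with entries $|j_t|\le2n$ becomes
$$j_1+qj_2+\dots+q^{k-1}j_k.$$
This equals $j_1$ if $j_2=\dots=j_k=0$. Otherwise it has absolute value at least $q-2n>2n$. In particular, zero means are preserved, and $(u,v)$ is a factorization. Its kernel lies between $n^{-k}$ and $\|\psi\|_\infty^k$, and its complexity is bounded independently of $q$.

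Let the mask vanish at the frequencies $|j|>2n$ that occur in the products $v_au_b$, and equal one elsewhere. Then
$$B_{ab}(x)=\int(\bar v_a\bar u_b)(x,z_2,\dots,z_k)\,dz_{2:k}.$$
So $W^B_\ell$ is the density of the first coordinate of the chain $\bar p$ at $\ell$ consecutive times. With $\psi^{*k}$ denoting the $k$-fold convolution,
$$W_k^B=1,\qquad W^B_{k+1}(x_{1:k+1})=\psi^{*k}(x_{k+1}-x_1).$$
This draft is the leader. It is $k$-matched with the follower of size zero, whose kernel and mask are identically one.

Choose $n$ so that $\psi^{*k}*g^0*g^0$ is uniformly within $\epsilon/2$ of $g^0*g^0$. Then choose $\tau$ small, take $J$ from Proposition 6, and take $q>4n$ with $q\ge J+2n$. For $\ell\le k+1$, the densities (2) of the resulting models are uniformly within $O(\tau)$ of those of the drafts, with a constant independent of $q$. Dividing the density at $\ell=k+1$ by the density at $\ell=k$ proves (b) for small enough $\tau$.

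**Part (c).** Index the factors by $|a|\le n$, and let $q>2n$. For the leader take
$$u_a(h)=\hat\psi(a)e_a(qh),\qquad v_a=e_a,$$
so that its kernel is $\psi(h'-qh)$. When $b\ne0$, the product $v_au_b$ contains only frequencies $|j|\ge q-n>n$. Let the mask vanish at those frequencies and equal one elsewhere. Then $B_{ab}=e_a\,\mathbb I[b=0]$.

For the follower take $v'_a=e_a$, $u'_b=\mathbb I[b=0]$ and the mask identically one. Its kernel is one, and $B'=B$. Both complexities are bounded independently of $q$. Choose $n$ large, then $\tau$ small, then $q\ge J+n$, and apply Proposition 6 with $k=\infty$.

The smooth version of Proposition 6 gives the last assertion. ∎

The two versions of the theorem control different things. In $\mathcal M(\omega)$, the noise coefficients can stay within a factor $\log\log|j|$ of Laplace or Gaussian ones for large $|j|$, but we claim only continuity for the transition density. In the smooth version the transition density is analytic, but we give no lower bound on the noise coefficients beyond positivity. Neither version controls how fast the singular values of $P$ decay.

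## 4. Consequences

**Sample Complexity of Embedded HMMs.** Let $g^0$ be the wrapped Gaussian with $\beta_j^0=e^{-\sigma j^2}$. On both states and observations use the kernel
$$\kappa(x-x')=\exp\big(\rho\cos2\pi(x-x')-\rho\big),\qquad\rho>0,$$
which is the Gaussian RBF kernel restricted to a circle in the plane. Put
$$\Delta=\Big(\sum_{j\ne0}\hat\kappa(j)\,e^{-4\sigma j^2}\Big)^{1/2}.$$

**Corollary 8.** *For every finite $k\ge2$ and $0<\epsilon<\Delta/2$, there are two HMMs with positive analytic densities and the following properties.*

1. *In both, $\mathcal O$, $\mathcal T$ and $\mathcal C_{2,1}$ are bounded and injective with dense range. Also $\|\varphi(x)\|=\|\phi(h)\|=1$, and $\sup_x\|\mathcal A_x\|\le1$ in a suitable unit of length.*
2. *For every $m$, every history $x_{1:k}$, and every estimator $\hat\mu$ computed from that history and $m$ independent windows of length $k$, under at least one of the two models*
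$$\|\hat\mu-\mu_{X_{k+1}|x_{1:k}}\|_{\mathcal F}\ge\Delta/2-\epsilon$$
*with probability at least $1/2$.*

*Proof.* Take the smooth pair from Theorem 7(b). Property 1 is checked in the appendix.

The embedding of a signed density $f$ has squared norm $\sum_j\hat\kappa(j)|\hat f(j)|^2\le\|f\|_\infty^2$. For $f=(g^0*g^0)(\cdot-x_1)-1$, the norm is $\Delta$. The two predictive embeddings are therefore at least $\Delta-2\epsilon$ apart. Every value of $\hat\mu$ is at least half that distance from one of them, and $\hat\mu$ has the same law under both models. ∎

The pair does not depend on $m$, so the corollary rules out pointwise consistency. It covers every schedule for the rank and the regularization parameter. It also covers the use of fixed-length past and future sequences (Song et al., 2010, Section 3.8), with $k$ their total span. Estimators that see longer windows are not constrained.

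As $\sigma\to0$, $\Delta$ tends to $(1-\hat\kappa(0))^{1/2}$. The estimator that ignores the data and returns the uniform embedding never has a larger error than this. So for small noise the lower bound is essentially within a factor of two of what is achievable with no data at all.

**Measurement Error Models.** Theorem 1 of Hu and Schennach (2008) concerns observed variables $x,y,z$ and a continuous latent variable $x^*$. Its hypotheses are the following.

1. All joint, marginal and conditional densities are bounded.
2. The variables $x,y,z$ are independent given $x^*$.
3. The integral operators with kernels $f_{x|x^*}$ and $f_{z|x}$ are injective on integrable, or bounded integrable, functions.
4. Distinct values of $x^*$ give distinct conditional laws of $y$.
5. A known functional, such as the mode, maps $f_{x|x^*}(\cdot\mid x^*)$ to $x^*$.

The stated conclusion is that $f_{yx|z}$ determines $f_{y|x^*}$, $f_{x|x^*}$ and $f_{x^*|z}$.

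**Corollary 9.** *Conditions 1–5, with the mode as the functional, do not imply that the law of $(x,y,z)$ determines $f_{x|x^*}$.*

*Proof.* In each model of Theorem 7(c), identify $\mathbb T$ with $[0,1)$ and put $(z,x,y,x^*)=(X_1,X_2,X_3,H_2)$. Condition 1 holds because $p$ and $g$ are bounded above and away from zero. Condition 2 is the Markov property.

The operators in condition 3 are $G$ and $GPG$, and both are injective on $L^1$. For condition 4, equality of $g*p(h,\cdot)$ and $g*p(\tilde h,\cdot)$ gives $Pf(h)=Pf(\tilde h)$ for all $f$. The range of $P$ is dense in $C(\mathbb T)$, so $h=\tilde h$. Condition 5 holds because positive Fourier coefficients force $g$ to have its unique maximum at zero.

The two models give the same law of $(x,y,z)$. However, $f_{x|x^*}(x\mid h)$ equals $g(x-h)$ in one and $g'(x-h)$ in the other, and $g\ne g'$. ∎

The operator argument for identification diagonalizes a multiplication operator conjugated by an injective integral operator. Injectivity does not make that conjugate bounded, and the data specify it only on a dense subspace. Some further hypothesis is therefore needed. Proposition 2 supplies one for our class of models.

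**Density of the Examples.** The failure is not confined to the particular chains used in Theorem 7.

**Corollary 10.** *Let $(p,g)$ be any model in the sense of Section 2.2, and let $2\le k<\infty$. Every uniform neighborhood of $(p,g)$ contains two injective models with the same law of $X_{1:k}$ and different laws of $X_{1:k+1}$. It also contains two distinct injective models with the same observed process.*

*Proof.* Take $g^0=g$. A Fejér mean of $p$ is a positive polynomial with uniform marginals, as close to $p$ as we wish. A factorization of it, with the mask identically one, is our follower. For the second claim, use the same draft as the leader and apply Proposition 6 with $k=\infty$.

For the first claim, attach to the follower's matrix one cycle as in Lemma 3, for the word consisting of $k+1$ ones, with a small weight $\theta>0$. This preserves $W_k$ and adds $\theta\prod_te_1(x_t)$ to $W_{k+1}$. Apply Lemma 4 and mask the unwanted frequencies. The result is a leader with this matrix and with its notch in $\{|j|\ge L/2\}$. Its complexity is bounded uniformly in $L$, and its kernel tends to the follower's as $\theta\to0$, also uniformly in $L$.

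Fix $\theta$, take $\tau$ small and $L$ large, and apply Proposition 6. The two values of $\mathbb E\prod_{t\le k+1}e_1(X_t)$ differ by $\theta(\beta_1^0)^{k+1}+O(\tau)$, which is nonzero. ∎

## 5. Conclusion

With invertible operators of finite dimension, an embedded HMM is a finite-state HMM. With injective operators of infinite dimension, no fixed window need determine its predictions, and the entire process need not determine its parameters. Extending spectral learning to continuous latent states therefore requires more than injectivity and smoothness. For the classes $\mathcal M(\omega)$ of additive-noise models on the circle, identification holds exactly when $\omega$ is bounded. Whether similar examples exist with polynomially decaying singular values for both the transition and the emission remains open.

## Appendix. The Embedding Operators in Corollary 8

Let $(p,g)$ be a smooth model with wrapped Gaussian reference noise. Here $\mathcal F=\mathcal G$ has norm $\|f\|^2_{\mathcal F}=\sum_j|\hat f(j)|^2/\hat\kappa(j)$, and polynomials are dense in it. Since $\kappa(0)=1$, features have norm one and $\|f\|_\infty\le\|f\|_{\mathcal F}$. Expanding the exponential gives
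$$\hat\kappa(j)\ge e^{-\rho}(\rho/2)^{|j|}/|j|!.$$
Consequently $\sum_je^{-cj^2}\hat\kappa(j)^{-a}<\infty$ for all $a,c>0$. In particular, $\|f\|_{\mathcal F}$ is at most a constant times $\|f\|_*$.

**Boundedness.** The Fourier coefficients of $Gf$ and $Pf$ are at most $e^{-\sigma j^2}\|f\|_\infty$ and $e^{-j^2}\|p\|_*\|f\|_\infty$, respectively. Those of $h\mapsto g(x-h)Pf(h)$ are a convolution of two sequences with Gaussian bounds. They are therefore at most $Ce^{-cj^2}\|f\|_\infty$, uniformly in $x$, with constants depending on the model. All three maps are thus bounded on $\mathcal F$. By the reproducing property, their adjoints are $\mathcal O$, $\mathcal T$ and $\mathcal A_x$.

**Injectivity.** The map $G$ is injective, and its range contains all polynomials. The map $P$ is injective because $P^*$ has dense range in $L^2$. Its range is dense in $\mathcal F$ by the definition of a smooth model. Hence $\mathcal O$ and $\mathcal T$ are injective with dense range. The same is true of the self-adjoint operator $\mathcal C_{HH}$, whose quadratic form is $\int f^2$, and therefore of $\mathcal C_{2,1}=\mathcal O\mathcal T\mathcal C_{HH}\mathcal O^\top$.

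**The unit of length.** Let $\Lambda=\sup_x\|\mathcal A_x\|<\infty$. Give the observation circle circumference $\Lambda$, take densities with respect to arc length, and rescale the RBF bandwidth accordingly. This divides every $\mathcal A_x$ by $\Lambda$. It leaves the features and the predictive embeddings unchanged.

**Conditional embeddings.** The source conditions used to estimate conditional embeddings (Song et al., 2009) hold as well. The function $x\mapsto\mathbb E[\varphi(X_3)\otimes\varphi(X_1)\mid X_2=x]$ is the convolution of $g$ with a vector-valued function of norm at most one. Its $j$-th Fourier coefficient thus has norm at most $e^{-\sigma j^2}$. The eigenvalues of $\mathcal C_{XX}$ are $\hat\kappa(j)$, so the conditional embedding operator $\mathcal C_{3,1|2}$ satisfies
$$\|\mathcal C_{3,1|2}\,\mathcal C_{XX}^{-a}\|_{\mathrm{HS}}^2\le\sum_je^{-2\sigma j^2}\hat\kappa(j)^{-1-2a}<\infty\qquad\text{for every }a\ge0.$$
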